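# Tight Bounds for Approximately Strategyproof $k$-Facility Location from the Line to the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mechanisms that place $k\ge2$ facilities in the plane for agents on a line, with the aim of minimizing the total distance. For $k=2$, Fullerton, Hu and Plaxton gave a constant-approximate mechanism under which a lie reduces an agent's cost by at most a constant factor. We determine the tradeoff between these two guarantees for every $k$. For $\lambda$ and $\rho$ above an absolute constant, the largest $k$ for which some mechanism is $\lambda$-strategyproof and $\rho$-approximate for every number of agents is $\exp(\Theta(\lambda\ln\rho\,\ln(\lambda\rho)))$. Thus, for each sufficiently large fixed $\lambda$, the optimal approximation ratio is $2^{\Theta(\sqrt{\log k})}$. For each sufficiently large fixed $\rho$, the optimal strategyproofness factor is $\Theta(\log k/\log\log k)$. We also consider agents in a set $X\subseteq\mathbb R^d$ and facilities in $\mathbb R^d$. For fixed $k\geq 2$, both guarantees can be made independent of the number of agents if and only if $X$ is porous. In particular, this is impossible for $X=\mathbb R^d$.

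**Keywords:** Facility Location · Mechanism Design · Approximate Strategyproofness

## 1 Introduction

A facility location mechanism receives the locations of $n$ agents and opens $k$ facilities. Each agent pays its distance to the nearest facility, and the social cost is the sum of these payments. On the line, the median is optimal and strategyproof for one facility [14]. For two facilities, deterministic strategyproof mechanisms are $\Omega(n)$-approximate [9]. For three or more, anonymous ones have no bounded ratio [4].

Fullerton, Hu and Plaxton [5] overcame the two-facility bound with a pair of relaxations. A lie may reduce an agent's cost by a constant factor, and facilities may be lifted off the line into the plane. They asked what happens with more facilities, and how the approximation ratio trades off against the gain from lying. They also conjectured that constant-strategyproof mechanisms can be designed when agents and facilities both lie in $\mathbb R^d$.

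Their method lifts each facility far enough to add about the optimal social cost to the bill. With $k$ facilities, the resulting ratio is linear in $k$. This loss looks hard to avoid. If $k+1$ groups compete for $k$ facilities and the cheapest group is left out, then at a tie every group can change its own fate with a tiny lie, so every facility has to be lifted. We show that ties can be resolved so that few groups are ever in this position, and we determine how few.

### 1.1 Our Contributions

All mechanisms in this paper are deterministic. Our main result is the following pair of bounds for agents on the line and $k\geq 2$ facilities in the plane. Here $c_0,c_1,c_2$ are positive absolute constants, and $\lambda,\rho\ge c_0$.

- If $\ln k\le c_1\lambda\ln\rho\,\ln(\lambda\rho)$, then there is an anonymous mechanism that is $\lambda$-strategyproof and $\rho$-approximate for all $n$ (Theorem 1).
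- If $\ln k> c_2\lambda\ln\rho\,\ln(\lambda\rho)$, then there is no such mechanism, anonymous or not (Theorem 2).

So a sufficiently large constant strategyproofness factor permits the ratio $2^{O(\sqrt{\log k})}$, which is below every fixed power of $k$, and no constant factor permits better. Our constants are large, and we make no claim about running time.

The two-facility mechanism of [5] can be made Lipschitz continuous. We show that a continuous mechanism that is $\rho$-approximate for all $n$ has $\rho\ge k/4$, regardless of incentives (Theorem 3).

Finally, we identify the geometric property that makes lifting work (Theorem 4). If the agents lie in a porous subset of $\mathbb R^d$, then there is an $O(k)$-approximate mechanism whose strategyproofness factor depends only on the porosity. On every other subset, any finite factor forces a ratio of at least $\lfloor (n-k+1)/2\rfloor$. This refutes the conjecture of [5] when it is read as also asking for a constant ratio. (Without that requirement, a mechanism could ignore the reports.)

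### 1.2 Related Work

**Facilities Outside the Agents' Domain.** The model and the idea of lifting are due to [5]. Gomes et al. [6] and Nguyen et al. [11] use an extra dimension to improve the maximum-cost ratio for a single facility.

**Multiple Facilities.** Randomized mechanisms that are strategyproof in expectation attain constant ratios for two facilities [9], and for three on the line [2,7]. The mechanisms of [2,7] are $O(k)$-approximate for every $k$, but they are not strategyproof for $k\ge4$. Multiplicative relaxations of strategyproofness were studied for obnoxious facilities by Oomine et al. [13].

**Techniques.** Our heavy intervals are variants of the balls of Mettu and Plaxton [10]. Lemma 1 rounds a lottery over all inputs simultaneously, as Aggarwal et al. [1] do for auctions, and it uses the rounding method of Beck and Fiala [3]. Our lifting heights resemble the smooth sensitivity of Nissim et al. [12]. The negative half of Theorem 4 adapts the image-set argument of Lu et al. [9].

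## 2 Preliminaries

A *profile* $\pi$ is a vector of $n$ reports in $\mathbb R$. A *solution* is a nonempty set of at most $k$ points of $\mathbb R^2$. The distance from $x\in\mathbb R$ to a point $p$ is $|x-p_1|+|p_2|$, and $d(x,S)$ is the distance from $x$ to the nearest point of $S$. Euclidean distance changes our bounds only by constant factors. We write $C(\pi)$ for the optimal social cost, which is attained on the line.

A mechanism $M$ is *$\rho$-approximate* if $\sum_i d(\pi_i,M(\pi))\le\rho\, C(\pi)$ for all $\pi$. It is *$\lambda$-strategyproof* if $d(\pi_i,M(\pi))\le\lambda\, d(\pi_i,M(\pi'))$ whenever $\pi$ and $\pi'$ differ only in report $i$.

Let $N_\pi(y,a)$ be the number of reports within distance $a$ of $y$. We omit the subscript when it is clear. For a nonempty set $B$ of agents whose reports have quantile function $Q$, define the *trimmed mean* $\mu(B)=3\int_{1/3}^{2/3}Q$.

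**Fact 1.** If at least two thirds of $B$ lies in an interval $I$, then $\mu(B)\in I$. If the same holds for $B'$, and $B'$ arises from $B$ by moving or adding $t$ agents, then $|\mu(B')-\mu(B)|\le 3t|I|/|B|$.

Indeed, both quantile functions map $(1/3,2/3)$ into $I$, and the two distribution functions differ by at most $t/|B|$.

The next lemma supplies our tie-breaking rule. Fix integers $m,R\ge1$, a real $q\ge2$ with $q^R\ge k$, and a length of at most $k+m$. A *state* is a vector of that length with entries in $\{0,\dots,R+1\}$. Write $u\to_\ell v$ if states $u$ and $v$ agree outside coordinate $\ell$ and $v_\ell\ge u_\ell-1$.

**Lemma 1.** Each state $v$ with at least $m$ zeros can be assigned an $m$-element set $L(v)\subseteq\{\ell: v_\ell\le R\}$ with the following property. For every state $u$, at most $6qm+2R+4$ coordinates $\ell$ satisfy $\ell\in L(v)$ for some $v$ with $u\to_\ell v$.

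*Proof.* Let $Z(v)=\sum_{\ell:v_\ell\le R}q^{-v_\ell}$. For $v$ with at least $m$ zeros and $\ell$ with $v_\ell\le R$, set $x_{v,\ell}=mq^{-v_\ell}/Z(v)$. These variables lie in $[0,1]$, and each row sum $\sum_\ell x_{v,\ell}$ equals $m$.

Define the *load* of $u$ as the sum of all $x_{v,\ell}$ with $u\to_\ell v$. Each such $v$ has $Z(v)\ge\max(m,Z(u)-1)\ge (Z(u)+m)/3$. Also,
$$\sum_\ell q^{-u_\ell}\le Z(u)+(k+m)q^{-R-1}\le Z(u)+m .$$
Since $\sum_{a\ge u_\ell-1}q^{-a}\le 2q\cdot q^{-u_\ell}$, every load is at most $6qm$.

Each variable occurs in at most $R+2$ loads. Suppose that $U>0$ variables are fractional. At most $U/2$ rows contain a fractional variable, and fewer than $U/2$ loads contain more than $2R+4$ of them. Hence we can move the fractional variables, preserving all these sums, until one becomes integral. Repeat until all are integral. A load can change only after it has at most $2R+4$ fractional variables left, so it grows by at most that amount. Take $L(v)=\{\ell:x_{v,\ell}=1\}$. ∎

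We fix one such map $L$ for each length and each $m$.

## 3 Facility Location in $\mathbb R$

We first construct a mechanism $M_1$ that keeps its facilities on the line. Let $K$ be a sufficiently large absolute constant. Constants hidden by $O(\cdot)$ do not depend on $K$ until the end of the proof of Theorem 1. Given $A\ge1$ and $\lambda\ge K$, put
$$P=Ke^{2A},\qquad q=\lambda e^A,\qquad R=\lfloor\lambda A/K\rfloor,$$
and assume that $q^R\ge k$.

Let $f(w)=we^{-A/w}$, with $f(0)=0$, and let $g$ be its inverse. We use the relations
$$g(2x)\le2g(x),\qquad xg'(x)=\frac{g(x)^2}{g(x)+A}.\tag{1}$$

### 3.1 Posts

For a *price* $z>0$, the interval $[y-2a,y+2a]$ is *$z$-heavy* if $aN(y,a)\ge z$. We call $a$ its *radius* and $[y-a,y+a]$ its *middle*.

Scan the line from left to right. At each step, consider the heavy intervals that start at or after the end of the previous selection. Select the one that ends first, preferring the shortest. These minima exist by compactness. The right endpoints $b_1<\dots<b_{\nu(z)}$ of the selected intervals are the *posts* at price $z$.

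Every heavy interval contains a post other than its left endpoint. Hence $\nu(z)$ is the maximum number of heavy intervals with disjoint interiors. If a heavy interval has no optimal facility in its interior, then the agents in its middle pay at least $z$ in total. Thus
$$\nu(z)\le k+C(\pi)/z.\tag{2}$$

If $\pi$ has more than $k$ distinct reports, let $\tau$ be the largest integer power of two with $\nu(\tau)>k$. Then $\tau\le C(\pi)$. Otherwise let $\tau=0$.

Each post $b$ at price $z$ has a set of *claims* $(w,D)$. Informally, a claim says that $w$ agents would travel a distance of about $D$ if $b$ were deleted. There are two kinds.

- The *coarse claim* is $(N(b,G/1000),\,G/1000)$, where $G$ is the distance from $b$ to the nearest other post.
- A *window* is a pair $(p,h)$ with $h>0$. Its *crowd* $B$ is the set of agents within $h/100$ of $p$. The window *belongs to* $b$ if $B$ is nonempty, $b$ is the only post within $h/50$ of $p$, and at most $z/h$ agents outside $B$ lie within $h$ of $p$. It then gives $b$ the claim $(|B|,\ h-1000|\mu(B)-p|)$, provided that the second entry is positive.

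For $\theta\geq0$, the *surplus* of a claim is $w-g(\theta/D)$. Taking suprema over the claims of $b$, define
$$\operatorname{val}(b)=\sup f(w)D,\qquad s_\theta(b)=\sup\,\bigl(w-g(\theta/D)\bigr).$$
The *$\theta$-level* of $b$ is $\lceil 2Rs_\theta(b)\rceil$, clipped to $\{0,\dots,R+1\}$. The level is $0$ if $\operatorname{val}(b)\le\theta$, and it is at most $R$ exactly when $s_\theta(b)\le1/2$. If $\operatorname{val}(b)\ge\theta$, then $s_\theta(b)\ge0$.

The scale is chosen so that one additional agent lifts a post through all the levels, whereas a small lie from within its crowd lowers it by at most one level.

### 3.2 Mechanism $M_1$

If $\tau=0$, let $M_1(\pi)$ be the set of reports. Otherwise proceed as follows.

1. Compute the posts at price $z=\tau/P$. Their number is $k+m$ for some $m\ge1$.
2. Divide the posts into three *classes* by index modulo $3$. Rank each class by increasing value, breaking ties by index. Among the posts of rank $m+1$, the *pivot* is the first one of least value. Let $\theta$ be its value, or $\infty$ if there is no such post.
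3. If $\theta>P\tau$ (the *reserve case*), let $Y$ be the set of posts at price $2\tau$.
4. Otherwise (the *main case*), let the state $v$ list the $\theta$-levels of the pivot's class, with the pivot's entry reset to $R+1$. Delete the $m$ posts in $L(v)$, and let $Y$ be the set of remaining posts.
5. For each $y\in Y$, find the least $a$ with $aN(y,a)\ge z$. Open a facility at the left median of the reports within $a$ of $y$.

In either case $|Y|\le k$. In the main case, no two consecutive posts are deleted, and every deleted post has $s_\theta\le1/2$.

**Lemma 2.** Let $\tau>0$, let $w=N(y,a)$, and assume $aw\ge z$. Then $d(y,M_1(\pi))\le2d(y,Y)+a$. Moreover, $d(y,Y)$ and $d(y,M_1(\pi))$ are $O(a)$ under each of the following conditions.

- (a) The main case applies and $f(w-\frac12)\,a>\theta$.
- (b) The reserve case applies and $aw\ge2\tau$.
- (c) $aw\ge P^2\tau$.
- (d) Two $\tau$-heavy intervals with disjoint interiors lie within distance $a$ of $y$.

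*Proof.* Step 5 moves a point $b\in Y$ by at most $|b-y|+a$. This proves the first assertion, so it remains to bound $d(y,Y)$.

For (a), some post $b$ lies within $2a$ of $y$. If another post lies within $3000a$ of $b$, then $b$ or its nearest post survives. Otherwise the coarse claim of $b$ has surplus at least $w-g(\theta/a)>1/2$, so $b$ survives.

For (b), the interval $[y-2a,y+2a]$ is $2\tau$-heavy. Condition (c) implies (a) or (b), because $f(w-\frac12)>w/P$. Condition (d) implies (b) in the reserve case. In the main case it gives two consecutive posts within $a$ of $y$, one of which survives. ∎

## 4 Facility Location in $\mathbb R^2$

### 4.1 Mechanism $M_2$

We now lift each facility of $M_1$ just enough to limit the gain from lying.

For $p\in\mathbb R$ and $r>0$, a *$(p,r)$-chain* of length $t\ge0$ from $\pi$ is a sequence of $t$ changes of a single report, in which the $s$th new report lies within $\lambda^{s-1}r$ of $p$. The chain *fails* if its final profile $\pi'$ satisfies $d(p,M_1(\pi'))>\lambda^tr$. Let $\varphi_\pi(p)$ be the supremum of the radii $r$ of failing $(p,r)$-chains from $\pi$, or $0$ if there are none. Define
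$$\psi_\pi(x)=\inf_p\bigl(|x-p|+\varphi_\pi(p)\bigr),\qquad M_2(\pi)=\{(y,\psi_\pi(y)):y\in M_1(\pi)\}.$$
Lemma 4(i) below shows that $\psi_\pi$ is finite. The mechanism is anonymous.

**Lemma 3.** We have $\psi_\pi(x)\le d(x,M_2(\pi))\le3\psi_\pi(x)$ for all $x$, and $M_2$ is $3(\lambda+1)$-strategyproof.

*Proof.* The function $\psi_\pi$ is $1$-Lipschitz. Chains of length zero show that $\psi_\pi(x)\ge d(x,M_1(\pi))$. These two facts give the inequalities.

Let $\pi'$ arise from $\pi$ through a lie by agent $i$, and put $x=\pi_i$. Let $r>\max(|x-p|,\varphi_{\pi'}(p))$. A failing $(p,\lambda r)$-chain from $\pi$, preceded by the move of agent $i$ to $x$, would be a failing $(p,r)$-chain from $\pi'$. Hence $\varphi_\pi(p)\le\lambda\max(|x-p|,\varphi_{\pi'}(p))$ for every $p$. Therefore $\psi_\pi(x)\le(\lambda+1)\psi_{\pi'}(x)$. ∎

Fix a profile $\pi$ and an optimal solution with *centers* $o_1<o_2<\cdots$ on the line, each serving at least one agent. Let $S_j$ be the set of agents served by $o_j$. Let $w_j$ be its size and $c_j$ its total cost.

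A *$t$-failure at $j$* is a failing $(o_j,r)$-chain of length $t$ from $\pi$ with $r>P^6c_j/w_j$. Let $n_t$ be the number of indices $j$ that have a $t$-failure. Our main technical lemma is proved in Appendix A.

**Lemma 4.** (i) Every $t$-failure at $j$ satisfies $w_j\lambda^tr\le P^4\tau$.

(ii) If $\tau>0$ and $\gamma=C(\pi)/\tau$, then $n_0\le P^{O(1)}\gamma$, and $n_t\le P^{O(1)}(q\gamma+R+t)$ for $t\ge1$.

**Theorem 1.** There are positive absolute constants $c_0,c_1$ such that, if $\Lambda,\rho\ge c_0$ and $\ln k\le c_1\Lambda\ln\rho\,\ln(\Lambda\rho)$, then some anonymous mechanism is $\Lambda$-strategyproof and $\rho$-approximate for all $n$.

*Proof.* By Lemma 3, the social cost of $M_2$ is at most $3C(\pi)+3\sum_jw_j\varphi_\pi(o_j)$. If $\tau=0$, then Lemma 4(i) shows that this is zero. Otherwise Lemma 4 gives
$$\sum_jw_j\varphi_\pi(o_j)\le P^6C(\pi)+P^4\tau\sum_{t\ge0}\frac{n_t}{\lambda^t}\le P^{O(1)}\Bigl(1+\frac{q+R}{\lambda}\Bigr)C(\pi).$$
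Since $q/\lambda=e^A$ and $R/\lambda\le A$, the ratio is at most $e^{cA}$ for an absolute constant $c$.

Take $\lambda=\Lambda/6$ and $A=(\ln\rho)/c$. For large $c_0$ we have $\lambda\ge K$ and $A\ge1$. Moreover,
$$R\ln q\ge\frac{\lambda A}{2K}(A+\ln\lambda)=\Omega(\Lambda\ln\rho\,\ln(\Lambda\rho)).$$
So the standing assumption $q^R\ge k$ holds if $c_1$ is small enough. ∎

### 4.2 Lower Bounds

Let $M$ be $\rho$-approximate, where $\rho\ge1$, and let $n\ge(\lceil2\rho\rceil+1)(k+1)$. We use the following profiles.

There are $\lceil(k+1)/2\rceil$ fixed *anchors*, spaced $10\rho$ apart, each holding at least $2\rho$ agents. Let $s=\lfloor(k+1)/2\rfloor$. For $j\le s$, one *satellite* agent lies at distance $v_j\in(0,1]$ to the right of anchor $j$. The optimal cost is at most $\delta=\min_jv_j$.

Say that satellite $j$ *loses* if it pays at least $v_j/2$. Two of the $k+1$ occupied locations share a nearest facility, and they must be an anchor and its satellite. Each agent at the anchor pays at most $\delta/2$. Hence some satellite always loses. Every losing satellite has $v_j\le2\rho\delta$.

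**Theorem 2.** Let $\lambda,\rho\ge1$. If a mechanism is $\lambda$-strategyproof and $\rho$-approximate for some $n\ge(\lceil2\rho\rceil+1)(k+1)$, then
$$k\le2\,(10\lambda\rho)^{\lceil5\lambda\ln(2\rho)\rceil}.$$

*Proof.* Put $\varepsilon=1/(4\lambda)$. For $a\in\mathbb Z_{\ge0}^s$, consider the profile with $v_j=(1+\varepsilon)^{-a_j}$.

Suppose that $j$ loses at $a+e_j$, where its distance from the anchor is $v=v_j/(1+\varepsilon)$. By misreporting, it can produce the profile $a$. Its true location is therefore at distance at least $v/(2\lambda)$ from the solution for $a$. So at $a$ satellite $j$ pays at least
$$\frac{v}{2\lambda}-\varepsilon v\ge\frac{v_j}{5\lambda}.$$
The social cost at $a$ is at most $\rho\min_jv_j$. Hence, for every $a$, at most $5\lambda\rho$ indices $j$ lose at $a+e_j$.

Let $Q=10\lambda\rho$ and $T=\lceil5\lambda\ln(2\rho)\rceil$, so that $(1+\varepsilon)^T>2\rho$. If $\max_ja_j\ge T$, then every loser has $a_j\ge1$. Draw the $a_j$ independently with $\Pr[a_j=i]=(1-1/Q)Q^{-i}$. Then
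$$\Pr[\max_ja_j\ge T]\le\sum_j\Pr[a_j\ge1,\ j\text{ loses at }a]=\frac1Q\sum_j\Pr[j\text{ loses at }a+e_j]\le\frac12.$$
The left side is at least $1-\exp(-sQ^{-T})$. Thus $s\le Q^T$, and $k\le2s$. ∎

**Theorem 3.** Suppose that $M$ is $\rho$-approximate for all $n$ and that each agent's cost is continuous in the profile. Then $\rho\ge k/4$.

*Proof.* Put $v_j=(4\rho)^{-sa_j}$, where $a$ ranges over the probability simplex in $\mathbb R^s$. The sets $W_j=\{a:j\text{ loses}\}$ are closed and cover the simplex. Since $\delta\le1/(4\rho)$, the set $W_j$ avoids the face $a_j=0$. The Knaster–Kuratowski–Mazurkiewicz lemma [8] implies that closed sets with these two properties have a common point. At that point the social cost is at least $s\delta/2\ge k\delta/4$. ∎

## 5 Facility Location in $\mathbb R^d$

Now let the reports lie in a nonempty set $X\subseteq\mathbb R^d$ and the facilities in $\mathbb R^d$, with Euclidean distance. For $0<\alpha\le1$, the set $X$ is *$\alpha$-porous* if every closed ball of radius $r$ contains a point at distance at least $\alpha r$ from $X$. It is *porous* if this holds for some $\alpha$. A line in the plane is $1$-porous.

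### 5.1 Mechanism $M_3$

Let $X$ be $\alpha$-porous. Define
$$H_\pi(y)=\min\{a\ge0: N(y,a)\ge1,\ aN(y,a)\ge C(\pi)\},$$
which is $1$-Lipschitz in $y$. Mechanism $M_3$ takes an optimal solution $O$ in which every center serves an agent. It replaces each center $o$ by a point that is within $H_\pi(o)$ of $o$ and at distance at least $\alpha H_\pi(o)$ from $X$.

**Lemma 5.** Mechanism $M_3$ is $(2k+1)$-approximate and $(45/\alpha)$-strategyproof.

*Proof.* If $o$ serves $w$ agents, then $H_\pi(o)\le2C(\pi)/w$ by Markov's inequality. This gives the ratio.

For every $y$ we have $d(y,O)\le2H_\pi(y)$. Otherwise the agents within $H_\pi(y)$ of $y$ would pay more than $C(\pi)$. Hence $d(y,M_3(\pi))\le5H_\pi(y)$.

Conversely, let $y\in X$ be at distance $\delta$ from the facility that replaces $o$. Then $\delta\ge\alpha H_\pi(o)$, so $H_\pi(y)\le2H_\pi(o)+\delta\le3\delta/\alpha$.

Finally, let an agent at $y$ lie, producing $\pi'$, and put $a=H_{\pi'}(y)$. Then $C(\pi)\le C(\pi')+2a$ and $N_\pi(y,a)\ge N_{\pi'}(y,a)\ge1$. Therefore $H_\pi(y)\le3a$. Combining the three estimates gives the factor $45/\alpha$. ∎

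### 5.2 Domains That Are Not Porous

**Lemma 6.** Let $X$ be nonporous, $n>k\ge2$, and $\lambda<\infty$. Every $\lambda$-strategyproof, $\rho$-approximate mechanism has $\rho\ge m$, where $m=\lfloor(n-k+1)/2\rfloor$.

*Proof.* We first reduce to $X=\mathbb R^d$. For each integer $i\geq1$, some translate and rescaling of $X$ comes within $1/i$ of every point of the ball of radius $i$ about the origin. Round each report to this copy of $X$ by a fixed map that moves points of the ball by at most $1/i$, and apply the rescaled mechanism. Take the limit of each facility along a fixed nonprincipal ultrafilter, discarding facilities that escape to infinity. Both defining inequalities pass to the limit. So we may assume $X=\mathbb R^d$.

Suppose that $\rho<m$. On the first axis, fix $k-2$ agents at $100\rho,200\rho,\dots$. Place one *free* agent at $1$. Split the rest into two groups of at least $m$ agents, located at $a\in[-2,0)$ and $b\in[0,1]$. In every profile below the optimal cost is less than $2$, so the fixed agents use up $k-2$ distant facilities.

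We claim that no facility $p$ satisfies $0<|p-b|<(b-a)/2$. Otherwise, move the free agent to $p$. There is still a facility at $p$, because this agent could obtain one by reporting $1$. The optimal cost is now at most $|p-b|$. The one remaining facility cannot be closer than $|p-b|$ to both groups, so one group pays at least $m|p-b|$. This contradicts $\rho<m$. The same claim holds with $a$ in place of $b$ as the point near $p$.

Call a group *exact* if there is a facility at its location. Moving its members one at a time shows that a group improves by a factor of at most $\lambda^n$ through a joint lie. So if a group is exact at one location, it pays at most $\lambda^n\varepsilon$ per agent after moving a distance $\varepsilon$. Together with the claim, this shows that the set of locations at which it is exact is both closed and open when the other agents are fixed.

For each $a$, the second group is exact at $b=1$, where the optimal cost is zero. Hence it is exact at $b=0$. With $b=0$ and $a=-2$, the first group pays at most $\rho/m<1$ per agent, so it is exact by the claim. Hence it is exact for every $a\in[-2,0)$. The free agent then pays $1$, while the optimal cost tends to zero as $a\to0$. This is a contradiction. ∎

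**Theorem 4.** Fix $k\ge2$ and a nonempty set $X\subseteq\mathbb R^d$. There is a mechanism whose approximation ratio and strategyproofness factor are both bounded independently of $n$ if and only if $X$ is porous.

*Proof.* Combine Lemmas 5 and 6. ∎

## 6 Concluding Remarks

For agents on the line, the cost of limiting manipulation grows with the number of facilities, but much more slowly than the number itself. Theorems 1 and 2 determine this growth once both guarantees exceed an absolute constant.

We do not know whether the same tradeoff holds for agents in $\mathbb R^d$ and facilities in $\mathbb R^{d+1}$. The lower bound carries over, but our upper bound uses the order of the line. It is also open whether the ratio $2^{O(\sqrt{\log k})}$ can be attained in polynomial time, or with a strategyproofness factor close to one.

## A Towards the Approximation Ratio of Mechanism $M_2$

This appendix proves Lemma 4. We first bound the size of a failure. We then show that, apart from a few exceptional clusters, a failure changes only one coordinate of a state, so that Lemma 1 applies.

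Given a $t$-failure at $j$ with radius $r$, we use primes for objects computed from its final profile $\pi'$. An agent is *moved* if the chain changes its report.

The *core* consists of the agents of $S_j$ whose reports in $\pi$ lie within $r/P$ of $o_j$. By Markov's inequality, it omits at most $w_j/P^5$ agents of $S_j$. Core agents and moved agents end within $\lambda^tr$ of $o_j$. Hence $\tau'>0$, since otherwise $M_1(\pi')$ would contain every report. Put
$$\Delta=\max\{d(o_j,Y'),\,d(o_j,M_1(\pi'))\}>\lambda^tr,\qquad\sigma=\Delta/K.$$
All core agents and all moved agents in fact end within $\sigma$ of $o_j$. In particular, $N(o_j,\sigma)\ge w_j/2$ in both profiles. Since $K$ is large, any conclusion of the form $\Delta=O(\sigma)$ is a contradiction.

### A.1 The Size of a Failure

The following lemma implies Lemma 4(i).

**Lemma 7.** Every $t$-failure at $j$ satisfies $w_j\Delta\le P^3\tau'$ and $w_j\Delta\le P^4\tau$.

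*Proof.* Lemma 2(c) with $a=\sigma$ forces $\sigma w_j/2<P^2\tau'$. This gives the first bound.

Suppose that the second bound fails, so that $\tau'>P\tau$. Let $Y_0$ be the set of posts of $\pi$ at price $2\tau$, or the set of reports of $\pi$ if $\tau=0$. Then $|Y_0|\le k$, and $d(y,Y_0)\le2a$ whenever $aN_\pi(y,a)>2\tau$.

Take $k+1$ intervals with disjoint interiors that are $\tau'$-heavy for $\pi'$. Any of them whose middle avoids $[o_j-\sigma,o_j+\sigma]$ is also $\tau'$-heavy for $\pi$. Since $\tau'>\tau$, one of them, say $J^*$ with radius $a^*$, has a middle that meets this range.

Let $J$ be any other one. Let $a$ be its radius and $\xi$ the distance from its middle to $o_j$. Disjointness gives $a+a^*\le\xi+\sigma$. If $\xi\le5\sigma$, then $J$ and $J^*$ both lie within $23\sigma$ of $o_j$, contrary to Lemma 2(d). Thus $\xi>5\sigma$ and $a\le1.2\,\xi$, and $J$ is $\tau'$-heavy for $\pi$.

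Some quarter of the middle of $J$ holds at least a quarter of the reports in that middle. As $\tau'/16>2\tau$, the set $Y_0$ has a point within $a/4$ of the middle. This point is interior to $J$ and is farther than $3\sigma$ from $o_j$.

We have found $k$ distinct points of $Y_0$ farther than $3\sigma$ from $o_j$. But $\sigma w_j/2>2\tau$, so $Y_0$ also has a point within $2\sigma$ of $o_j$. This is a contradiction. ∎

### A.2 Separated Clusters

Assume from now on that $\tau>0$, so that there are exactly $k$ centers, and fix $t$. Let $D_i$ be the distance from $o_i$ to the nearest other center. A profile is *nearby* if it differs from $\pi$ in at most $t$ reports. Call $i$ *separated* if $w_iD_i\ge\tau'/4$ for every nearby profile $\pi'$, including $\pi$ itself.

**Lemma 8.** All but at most $8\gamma+2t$ indices are separated.

*Proof.* It suffices to consider one nearby profile with $\tau'\ge\tau$, since the sets of exceptions are nested. The profile $\pi$ has at least $k+1-t$ intervals that are $\tau'$-heavy and have disjoint interiors.

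Discard such an interval, of radius $a$, if at least half of the agents in its middle pay at least $a/2$ in the optimal solution. At most $4\gamma$ intervals are discarded. Every remaining interval has a center in its interior. There are only $k$ centers, so at least $k-8\gamma-2t$ remaining intervals have exactly one.

Such a center $o_i$ lies within $a/2$ of the middle and serves more than half of the agents there. Hence $D_i\ge a/2$ and $w_i\ge\tau'/(2a)$. ∎

**Lemma 9.** Consider a $t$-failure at a separated index $j$. No point of $Y'$ lies within $D_j/10$ of $o_j$. Moreover, $\tau/P^4\le\tau'\le P^5\tau$.

*Proof.* Suppose that the point $y\in Y'$ nearest to $o_j$ is within $D_j/10$. Put $a=\max(\sigma,2z'/w_j)$. Then $aN_{\pi'}(o_j,a)\ge z'$ and $2z'/w_j\le8D_j/P$. The first assertion of Lemma 2 gives $\Delta\le D_j/5+a$. Hence $\Delta\le D_j/4$ and $a\le D_j/100$.

The ball used for $y$ in Step 5 has radius at most $|y-o_j|+a$. It therefore lies within $D_j/4$ of $o_j$, and contains only moved agents and members of $S_j$. By Lemma 7, its radius is at most $3P^4z'/w_j$. So it contains at least $w_j/(3P^4)>2w_j/P^5$ agents. A majority of them are core agents or moved agents. Its median thus lies within $\lambda^tr$ of $o_j$, and the chain does not fail. This proves the first assertion.

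Now $\Delta>D_j/10$, so Lemma 7 gives
$$\max(\tau,\tau')/4\le w_jD_j\le10\min(P^3\tau',P^4\tau).$$
The bounds on $\tau'$ follow. ∎

There are only $O(\log P)$ powers of two in this range. For the rest of the appendix we fix one of them as $\tau'$, assume that it is attained by a nearby profile, and consider only failures with this value. Put $z=\tau'/P$, so that $C(\pi)/z\le P^5\gamma$. **All posts and claims below, including those of $\pi$, are computed at this price.**

### A.3 Typical Clusters

We begin with two locality properties. A *barrier* is a point that lies in no selected interval. We also count $\pm\infty$ as barriers, and treat missing posts as $\pm\infty$.

**Lemma 10.** (i) The selected intervals between two barriers are determined by the reports between them.

(ii) The claims of $b_\ell$ are determined by the posts $b_{\ell-2},\dots,b_{\ell+2}$ and the reports in $[b_{\ell-2},b_{\ell+2}]$.

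*Proof.* Between two barriers, the scan makes the same choices as the scan restricted to heavy intervals lying between them. This proves (i).

For (ii), let $(p,h)$ belong to $b_\ell$. Its crowd lies strictly between $b_{\ell-1}$ and $b_{\ell+1}$. If $[p-h,p+h]$ contained $b_{\ell-2}$ or $b_{\ell+2}$, it would contain a selected interval disjoint from the crowd. That interval holds more than $z/h$ agents, which is not allowed. ∎

Call $i$ *good* if it is separated and $c_i\le z/P$. Call $i$ *typical* if $i-3,\dots,i+3$ all exist and are good. All but $P^{O(1)}\gamma+O(t)$ indices are typical.

For good $i$ we have $z/w_i\le4D_i/P$, and all but $w_i/P$ agents of $S_i$ lie within $2z/w_i$ of $o_i$. Consequently $\pi$ has a post within $16D_i/P$ of $o_i$.

**Lemma 11.** Let $i$ and $i+1$ be good, and put $G=o_{i+1}-o_i$. Let a profile be obtained from $\pi$ without placing any changed report in $[o_i+G/20,\,o_{i+1}-G/20]$. If it has posts within $G/10$ of both centers, then their midpoint is a barrier for it.

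*Proof.* Suppose that a selected interval of radius $a$ contains the midpoint. It has no post in its interior, so it lies in $[o_i-G/10,\,o_{i+1}+G/10]$.

Let $\xi$ be $o_{i+1}$ minus the right end of its middle. Then $\xi\ge G/2-3a$ and $\xi\ge a-G/10$. These inequalities imply $\xi\ge\max(G/20,a/3)$. The same holds on the left.

So the agents in the middle have unchanged reports, and each pays at least $a/3$ in the optimal solution. This gives $c_i+c_{i+1}\ge z/3$, a contradiction. ∎

Let $V_i$ be the closed interval of points for which $o_i$ is a nearest center. If $i-1,i,i+1$ are good, then both endpoints of $V_i$ are barriers for $\pi$. Every selected interval inside $V_i$ has $o_i$ in its interior, since $c_i<z$. Hence $V_i$ contains exactly one post of $\pi$. We call it $\beta_i$. It lies within $16D_i/P$ of $o_i$.

**Lemma 12.** All but $P^{O(1)}\gamma+O(t)$ typical indices $i$ satisfy $\operatorname{val}(\beta_i)\ge\theta'$ for every nearby profile $\pi'$ with the given $\tau'$. Here the value is computed in $\pi$.

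*Proof.* Again the sets of exceptions are nested, so fix $\pi'$. At most $3m'$ posts of $\pi'$ have value below $\theta'$. All but $t$ of the selected intervals of $\pi'$ are heavy for $\pi$, so (2) gives $m'\le C(\pi)/z+t$.

For all but $O(t)$ typical indices $i$, none of $V_{i-3},\dots,V_{i+3}$ contains the old or new position of a changed report. By Lemmas 10 and 11, each such $\beta_i$ is also a post of $\pi'$ and has the same value there. ∎

**Lemma 13.** Let $j$ be typical, and put $w^*=N_\pi(o_j,D_j/10)\le w_j$.

(i) Every claim $(w,D)$ of $\beta_j$ has $w\le w^*$ and $D\le2D_j$.

(ii) For each finite $\theta\ge0$, the post $\beta_j$ has a window $(p,h)$ whose claim $(|B|,D)$ has surplus greater than $\min(s_\theta(\beta_j),1)-1/(4R)$, and which satisfies
$$D_j/8\le D\le h\le2D_j,\qquad|p-o_j|\le h/500,\qquad|B|\ge0.99\,w_j.$$
Its crowd lies within $D_j/10$ of $o_j$.

*Proof.* Let $o_i$ be a center nearest to $o_j$, so that $D_i\le D_j$. The coarse claim satisfies (i) and has $D<D_j/8$, because $|\beta_i-\beta_j|\le2D_j$.

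Suppose that a window of $\beta_j$ has $h\ge2D_j$. The post $\beta_i$ is farther than $h/50$ from $p$, and at least half of $S_i$ lies within $O(D_i/P)$ of $\beta_i$. These agents are outside the crowd but within $h$ of $p$. Their number is at least $w_i/2\ge Pz/(8D_i)>z/h$, a contradiction. So $h<2D_j$, and the crowd lies within $3h/100+16D_j/P<D_j/10$ of $o_j$. This proves (i).

Now consider a window whose claim has $D\ge D_j/8$. At most $z/h\le32w_j/P$ of the agents within $8D_j/P$ of $o_j$ are outside its crowd. Thus at least $0.99w_j$ members of $B$ are that close to $o_j$, and so is $\mu(B)$. Since $|\mu(B)-p|<h/1000$, we get $|p-o_j|\le h/500$. Such a window therefore has all the required geometric properties.

It remains to dispose of claims with $D<D_j/8$. The *standard window* $(o_j,D_j/3)$ belongs to $\beta_j$, since at most $100c_j/h\le z/h$ agents outside its crowd lie within $h=D_j/3$ of $o_j$. Its claim $(w_0,D_0)$ has $w_0\ge(1-1/P)w_j$ and $D_0\ge D_j/4$. We show that its surplus is at least $1$, or at least that of any given claim $(w,D)$ with $D<D_j/8$.

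This is clear if $w\le w_0$. Otherwise $1\le w-w_0\le w_j/P$, so $w_j\ge P$. Put $g_0=g(\theta/D_0)$. If $g_0\le w_j/2$, then the standard surplus exceeds $1$. If $g_0>w_j/2$, then $g_0\ge A$, and so $f(\sqrt2g_0)<2f(g_0)$. Hence $g(\theta/D)\ge\sqrt2g_0>g_0+w_j/P$, which outweighs the difference $w-w_0$.

Choosing a claim whose surplus exceeds $s_\theta(\beta_j)-1/(4R)$, and replacing it by the standard claim if necessary, proves (ii). ∎

### A.4 Failures at Typical Clusters

**Lemma 14.** Consider a $t$-failure at a typical index $j$ with $\operatorname{val}(\beta_j)\ge\theta'$. Let $\ell$ be the index of $\beta_j$ among the posts of $\pi$. Then:

- (i) The main case applies to $\pi'$.
- (ii) The two profiles have the same number of posts, and their posts agree at all indices other than $\ell$. Every moved agent starts and ends strictly between $b_{\ell-1}$ and $b_{\ell+1}$.
- (iii) The post $b'_\ell$ is deleted. Its $\theta'$-level in $\pi'$ is at least the $\theta'$-level of $b_\ell$ in $\pi$, minus one.

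*Proof.* By Lemma 13(i), we have $\theta'\le2f(w^*)D_j\le2w_jD_j$.

*Step 1: The moves are short.* Suppose that the reserve case applies. Then $\tau'/w_j<2D_j/P$. Lemma 2(b) with $a=\max(\sigma,4\tau'/w_j)$ gives $\Delta=O(D_j/P)$, contrary to Lemma 9. This proves (i).

Next put $a=\max(\sigma,3D_j)$. No agent leaves the ball of radius $a$ about $o_j$, and in $\pi$ this ball contains an agent of a neighboring cluster. Thus $N_{\pi'}(o_j,a)\ge w^*+1$, and $f(w^*+\frac12)\,a>\theta'$. Lemma 2(a) gives $\Delta=O(a)$. Therefore
$$\lambda^tr=O(D_j),\qquad\sigma=O(D_j/K).\tag{3}$$

*Step 2: A window survives.* The profile $\pi'$ has a post $b'$ within $\zeta=2\max(\sigma,2z/w_j)=O(D_j/K)$ of $o_j$. By Lemma 9, every post within $D_j/10$ of $o_j$ is deleted. Consecutive posts are never both deleted, so $b'$ is the only such post.

Take the window $(p,h)$ of Lemma 13(ii) for $\theta=\theta'$, with crowd $B$ and claim $(|B|,D)$. By (3), every moved agent ends within $h/100$ of $p$. So the crowd $B'$ of this window in $\pi'$ consists of $B$ and the moved agents outside $B$. Let $\kappa$ be the number of the latter. No agent has entered the rest of $[p-h,p+h]$, so the window belongs to $b'$ in $\pi'$.

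*Step 3: Its trimmed mean barely changes.* Write $w=w_j$.

If $t\le w/4$, then at least two thirds of each of $B$ and $B'$ lies within $r/P$ of $o_j$. Fact 1 and (3) give
$$|\mu(B')-\mu(B)|=O\Bigl(\frac{tr}{Pw}\Bigr)=O\Bigl(\frac{D_j}{\lambda Aw}\Bigr).$$

If $t>w/4$, put $t_0=\lfloor w/4\rfloor$. All but the last $t_0$ moves end within $\lambda^{t-1-t_0}r$ of $o_j$. So at least two thirds of each of $B$ and $B'$ lies within that distance, and
$$|\mu(B')-\mu(B)|=O(D_j\lambda^{-1-t_0})=O\Bigl(\frac{D_j}{\lambda w^2}\Bigr).$$

In both cases the window gives $b'$ a claim $(|B|+\kappa,D')$ with $D'\ge(1-\eta)D$, where
$$\eta=O\Bigl(\frac1{\lambda Aw}+\frac1{\lambda w^2}\Bigr)\le\frac12.$$

*Step 4: No outsider has moved.* Let $s=s_{\theta'}(\beta_j)$ in $\pi$, and $s'=s_{\theta'}(b')$ in $\pi'$. We have $s\ge0$ by hypothesis, so the chosen claim satisfies $g(\theta'/D)\le|B|+1\le2w$. By (1),
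$$g(\theta'/D')-g(\theta'/D)\le O(\eta)\min(w,w^2/A)=O\Bigl(\frac1{\lambda A}\Bigr)\le\frac1{4R}.$$
Consequently,
$$s'>\min(s,1)+\kappa-\frac1{2R}.$$
Since $b'$ is deleted, $s'\le1/2$. This forces $\kappa=0$ and $s<1$. Hence $s'>s-1/(2R)$, which gives the required relation between the levels.

*Step 5: The other posts stay fixed.* Since $\kappa=0$, every moved agent starts and ends within $D_j/10$ of $o_j$. By (3) and Lemma 11, the endpoints of $V_j$ are barriers for $\pi'$ as well. By Lemma 10(i), the posts outside $V_j$ agree. It remains to show that $b'$ is the only post of $\pi'$ in $V_j$.

Any other such post is farther than $D_j/10$ from $o_j$, and its selected interval lies in $V_j$. If it is on the left, then that interval contains no center and no moved agent. This gives $c_j\ge z$, a contradiction.

If it is on the right, then its interval starts at or after $o_j-\zeta$. Let $a$ be the radius, and let $\xi$ be the left end of the middle minus $o_j$. Then $\xi\ge a-\zeta$ and $\xi\ge D_j/10-3a$. These imply $\xi\ge D_j/50>\zeta$, and hence $\xi\ge a/2$. So the middle contains no moved agent, and $c_j\ge z/2$. This is again a contradiction.

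Thus $b'=b'_\ell$, and (ii) and (iii) follow. ∎

### A.5 Counting the Failures

*Proof of Lemma 4(ii).* By Lemmas 8 and 9, it suffices to count failures at separated indices for each of the $O(\log P)$ values of $\tau'$. Fix such a value. Set aside the indices that are not typical and the exceptions of Lemma 12. They number $P^{O(1)}\gamma+O(t)$. Lemma 14 applies to every failure at a remaining index $j$.

In each such failure, $\pi$ and $\pi'$ have the same number $k+m$ of posts, and $m\le P^5\gamma$ by (2). If $t=0$, then $\pi'=\pi$, and $\beta_j$ is one of the $m$ deleted posts. This proves the bound on $n_0$.

Let $t\ge1$, and let $\beta_j=b_\ell$. The pivot of $\pi'$ lies in the class of $\ell$. It is different from $b'_\ell$, since the pivot is never deleted. By Lemmas 10(ii) and 14(ii), every post of this class other than the $\ell$th has the same claims in both profiles. So the pivot has the same value $\theta'$ in $\pi$, and its rank there is $m$, $m+1$ or $m+2$.

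There are therefore at most nine possible pivots, all determined by $\pi$ and $z$. Each of them defines a state $u$ from $\pi$: list the levels of its class relative to its value, and reset its own entry to $R+1$.

Let $v$ be the state used by $M_1$ on $\pi'$, and let $i$ be the coordinate that corresponds to post $\ell$. By Lemma 14(iii), one of these nine states satisfies $u\to_i v$, and $i\in L(v)$. Distinct indices $j$ give distinct posts. Lemma 1 now bounds the number of remaining indices with a failure by $9(6qm+2R+4)$.

Adding the indices set aside and summing over $\tau'$ gives $n_t\le P^{O(1)}(q\gamma+R+t)$. ∎
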